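\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\For}{\mathrm{For}}
\newcommand{\Lv}{\mathrm{Lv}}
\newcommand{\lo}[1]{\mathsf{#1}}
\newcommand{\imp}{\mathbin{\tilde\to}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Beyond the Modal Cube:\\ Reach and Limits of Semantics without Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Leme, Olarte, Pimentel and Coniglio characterized the fifteen logics of the modal cube by finite non-deterministic matrices with Kearns' level valuations. We extend this characterization to every consistent normal logic with finitely many \emph{acyclic} axioms. These include the Scott--Lemmon axioms, McKinsey's axiom and all modal reduction principles. We also give truth-table decision procedures for an infinite subfamily containing the cube. We then locate the exact boundary of the method in two classes, for matrices satisfying Kearns' usual conditions in the language $\{\bot,\to,\Box\}$. A transitive logic of finite width has such a matrix if and only if it has finite depth. An extension of $\lo{Grz}$ has one if and only if it is determined by finite rooted posets with boundedly many non-maximal points. The provability logic $\lo{GL}$ has no such matrix, but it has a five-valued one when the biconditional is primitive.

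\keywords{Modal logic \and Non-deterministic matrices \and Level valuations}
\end{abstract}

\section{Introduction}

Classical propositional logic is explained by a two-valued table. Dugundji~\cite{Dug} showed that no finite table does the same for the Lewis modal systems. Kearns~\cite{Kea} found a way around this obstacle that makes no appeal to possible worlds. He let a table offer several values for a compound formula, as did Ivlev~\cite{Ivl}; such tables are now called \emph{Nmatrices}~\cite{AL}. He then discarded, level by level, the valuations that conflict with necessitation. In this way four values suffice for $\lo{KT}$, $\lo{S4}$ and $\lo{S5}$.

Coniglio, Fari\~nas del Cerro and Peron~\cite{CFP} and Omori and Skurt~\cite{OS} treated further systems. Gr\"atz~\cite{Gra} and Lahav and Zohar~\cite{LZ} turned the semantics into decision procedures for $\lo K$, $\lo{KT}$ and $\lo{S4}$. The broadest result we know is that of Leme, Olarte, Pimentel and Coniglio~\cite{LOPC}, who give level semantics and truth tables for all fifteen logics of the modal cube; see~\cite{LOP} for later work on automation.

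Arbitrary axioms can be accommodated by imposing them directly as restrictions on valuations~\cite{CPS2}. It has remained unclear which axioms the \emph{tables} can express. Coniglio, Paw{\l}owski and Skurt~\cite{CPS1} leave this open for the convergence axiom. About L\"ob's axiom and other non-Sahlqvist formulas they write:
\begin{quote}
``The possibility of providing Nmatrices for such formulas remains uncertain.''
\end{quote}
We settle both the convergence and the L\"ob case for normal logics. Call a logic a \emph{Kearns logic} if a finite Nmatrix with level valuations characterizes it (Definitions~\ref{def:mat} and~\ref{def:lev}). Our contributions are the following.

\smallskip\noindent
{\bf Generality.} Every consistent logic axiomatized over $\lo K$ by finitely many acyclic formulas is a Kearns logic (Theorem~\ref{thm:main}). This covers the cube, convergence, and the non-Sahlqvist McKinsey axiom. A second construction covers all tabular logics and all consistent extensions of $\lo{K5}$ (Theorem~\ref{thm:block}). For one-variable axioms built with unary connectives, our values resemble the look-ahead values of Caleiro and Marcelino~\cite{CM1}, who strengthen matrices by axioms rather than by necessitation. The use of trees is adapted from homomorphism dualities~\cite{NT}.

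\smallskip\noindent
{\bf Decision procedures.} For path axioms that generate a regular language, a single row-elimination rule yields truth tables (Theorem~\ref{thm:tables}). This covers the cube and infinitely many other logics. The argument combines type elimination~\cite{Pra} with the automata used for grammar logics~\cite{DN}.

\smallskip\noindent
{\bf Exact limits.} In the language $\{\bot,\to,\Box\}$, we determine the Kearns logics among the transitive logics of finite width (Theorem~\ref{thm:width}) and among the extensions of $\lo{Grz}$ (Theorem~\ref{thm:grz}). None of $\lo{GL}$, $\lo{Grz}$, $\lo{K4.3}$, $\lo{S4.3}$ and $\lo K\oplus\Box(\Box p\to p)$ is a Kearns logic. As far as we know, these are the first impossibility results for specific logics under level semantics. The choice of primitives matters: with a primitive $\leftrightarrow$, five values suffice for $\lo{GL}$ (Theorem~\ref{thm:iff}).

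\section{Preliminaries}

The set $\For$ of formulas is generated from countably many variables by $\bot$, $\to$ and $\Box$. We put $\neg\alpha=\alpha\to\bot$, $\alpha\vee\beta=\neg\alpha\to\beta$, $\alpha\wedge\beta=\neg(\alpha\to\neg\beta)$, $\Diamond\alpha=\neg\Box\neg\alpha$ and $\Diamond^+\alpha=\alpha\vee\Diamond\alpha$. A \emph{logic} is a consistent normal modal logic, and $L\oplus\Sigma$ is the least normal extension of $L$ containing $\Sigma$. We write $\Gamma\vdash^L\alpha$ if $\bigwedge\Gamma_0\to\alpha\in L$ for some finite $\Gamma_0\subseteq\Gamma$. An \emph{$L$-MCS} is a maximally $L$-consistent set. The axioms $\lo{k,d,t,b,4,5}$ are the usual ones, and
\[
\lo{GL}=\lo{K4}\oplus\Box(\Box p\to p)\to\Box p,\qquad
\lo{Grz}=\lo{S4}\oplus\Box(\Box(p\to\Box p)\to p)\to p .
\]

We use standard facts on canonical models, p-morphisms and modal algebras~\cite{CZ}. A logic is \emph{transitive} if it contains $\lo{K4}$. A transitive logic has \emph{finite depth} if the strict chains of its canonical frame have bounded length; a chain is strict if each point sees the next and is not seen by it. By Segerberg's theorem, such a logic is determined by its finite rooted frames, and these have bounded depth. A transitive logic has \emph{finite width} if, for some $n\ge1$, it contains
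\[
\textstyle\lo{bw}_n=\bigwedge_{i\le n}\Diamond p_i\to\bigvee_{i\ne j}\Diamond(p_i\wedge\Diamond^+p_j).
\]
Its rooted frames then have no antichain of $n+1$ points. The finite frames for $\lo{Grz}$ are the finite posets.

\begin{definition}[Kearns matrix]\label{def:mat}
A \emph{Kearns matrix} $\M$ consists of a finite set $\V$ of values, subsets $\D$ (designated) and $\N$ (necessary), and non-empty sets $\tilde\bot,\ x\imp y,\ \tilde\Box x\subseteq\V$ for $x,y\in\V$, such that:
\begin{enumerate}
\item[(K1)] if $z\in\tilde\bot$, then $z\notin\D$;
\item[(K2)] if $z\in x\imp y$, then $z\in\D$ iff $x\notin\D$ or $y\in\D$;
\item[(K3)] if $z\in\tilde\Box x$, then $z\in\D$ iff $x\in\N$.
\end{enumerate}
A \emph{partial} Kearns matrix may have empty entries (cf.~\cite{BLZ}). A \emph{valuation} is a map $v:\For\to\V$ with $v(\bot)\in\tilde\bot$, $v(\alpha\to\beta)\in v(\alpha)\imp v(\beta)$ and $v(\Box\alpha)\in\tilde\Box v(\alpha)$. It \emph{realizes} the set $v^{-1}(\D)$.
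\end{definition}

\begin{definition}[Level valuations]\label{def:lev}
Let $\Lv_0$ be the set of all valuations. Let $\Lv_{n+1}$ consist of those $v\in\Lv_n$ such that $v(\alpha)\in\D\cap\N$ for every $\alpha$ designated throughout $\Lv_n$. The \emph{level valuations} are the members of $\Lv=\bigcap_n\Lv_n$. We write $\Gamma\models^\M\alpha$ if every level valuation designating $\Gamma$ designates $\alpha$, and call $\alpha$ \emph{valid} if $\models^\M\alpha$. The matrix \emph{characterizes} $L$ if $\models^\M$ coincides with $\vdash^L$. A \emph{Kearns logic} is a logic characterized by a Kearns matrix.
\end{definition}

Kearns' tables and those of~\cite{LOPC} satisfy (K1)--(K3). The semantics of~\cite{LOPC} also requires that a valuation use either only ``stable'' values or none. This amounts to emptying the entries $x\imp y$ in which exactly one argument is stable, and Lemma~\ref{lem:total} shows that empty entries can always be removed.

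\section{Level Valuations beyond the Modal Cube}

We first reduce level semantics to a fixed-point condition. We then extract truth values from the shape of the axioms and prove soundness and completeness. Finally, we give a construction that starts from frames.

\subsection{Levels as a Fixed Point}

In this subsection matrices may be partial. A set of valuations is \emph{self-supporting} if, whenever all its members designate $\alpha$, they all designate $\Box\alpha$.

\begin{lemma}[Fixed point]\label{lem:fix}
$\Lv$ is the largest self-supporting set of valuations.
\end{lemma}
\begin{proof}
Each $\Lv_n$ is closed in the compact space $\V^\For$. Hence a valid $\alpha$ is designated throughout some $\Lv_n$. Then $\Box\alpha$ is designated throughout $\Lv_{n+1}$ by (K3), so $\Lv$ is self-supporting.

Now let $X\subseteq\Lv_n$ be self-supporting. If $\alpha$ is designated throughout $\Lv_n$, then $\alpha$ and $\Box\alpha$ are designated throughout $X$. So $X\subseteq\Lv_{n+1}$, and by induction every self-supporting set lies in $\Lv$.\qed
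\end{proof}

\begin{lemma}[Criterion]\label{lem:crit}
$\M$ characterizes $L=\lo K\oplus\Sigma$ iff (i) every $L$-MCS is realized by a valuation, and (ii) all substitution instances of $\lo k$ and of the members of $\Sigma$ are valid.
\end{lemma}
\begin{proof}
Assume (i) and (ii). The valid formulas include the instances of classical tautologies, and are closed under modus ponens and necessitation. So they include $L$, and every level valuation realizes an $L$-MCS. By (i), the valuations that realize $L$-MCSs jointly designate exactly $L$. They therefore form a self-supporting set and are level valuations. Thus the level valuations realize exactly the $L$-MCSs, and $\models^\M$ is $\vdash^L$.

Conversely, (ii) is clear. If $\Delta$ is an $L$-MCS, then $\Delta\nvdash^L\bot$, so some valuation designates $\Delta$. By (K1) and (K2) it designates nothing else.\qed
\end{proof}

\begin{lemma}[Removing empty entries]\label{lem:total}
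If a partial Kearns matrix characterizes $L$, then so does a Kearns matrix with two more values.
\end{lemma}
\begin{proof}
Add error values $e^+\in\D$ and $e^-\notin\D$, both outside $\N$. Set each empty entry, and each entry with an error argument, to whichever of $\{e^+\}$ and $\{e^-\}$ is allowed by (K1)--(K3). The error-free valuations are exactly the old ones.

Every valuation designates $\bot\to\alpha$. If $v(\alpha)$ is an error value, then $v(\bot\to\alpha)=e^+\notin\N$, so $v$ lies in no self-supporting set. By Lemma~\ref{lem:fix}, $\Lv$ is unchanged.\qed
\end{proof}

\subsection{From Axioms to Truth Values}

\begin{definition}[Acyclic formula]
A \emph{circuit} is a finite set of nodes $u$, labelled by formulas $|u|$, such that:
\begin{itemize}
\item a node labelled $\Box\alpha$ has one argument node, labelled $\alpha$;
\item a node labelled $\alpha\to\beta$ has two argument nodes, labelled $\alpha$ and $\beta$;
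\item each variable labels at most one node.
\end{itemize}
Its undirected graph joins each node to its arguments; a repeated argument gives a cycle of length two. A formula is \emph{acyclic} if it is a Boolean combination of the labels of a circuit whose graph is a forest.
\end{definition}

Since $\bot$ may label many nodes, negations and variable-free formulas create no cycles. The outer Boolean combination is unrestricted.

\begin{example}
The axiom $\lo k$ is acyclic: take the nodes $p$, $q$, $p\to q$ and their boxes. So is every Boolean combination of variable-free formulas and formulas $Mp$, where $M$ is a string over $\{\Box,\Diamond,\neg\}$. This includes the Scott--Lemmon axioms $\Diamond^h\Box^ip\to\Box^j\Diamond^kp$, and hence the axioms of the cube. It also includes every modal reduction principle $Mp\to M'p$, such as McKinsey's $\Box\Diamond p\to\Diamond\Box p$. An example in two variables is $p\wedge\Diamond\Box q\to\Box(\Diamond p\vee q)$. By contrast, in $\Box(\Box p\to p)$ the nodes $p$, $\Box p$ and $\Box p\to p$ form a cycle.
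\end{example}

Fix a finite set $\Sigma$ of acyclic formulas. For each axiom $\varphi\in\Sigma\cup\{\lo k\}$, choose a circuit $X_\varphi$ and an expression of $\varphi$ as a Boolean combination of the labels of its nodes. We take these circuits disjoint. We may assume that each is a tree, since two components containing $u$ and $u'$ can be joined by a new node labelled $|u|\to|u'|$. A map $\tau:X_\varphi\to\{0,1\}$ is \emph{refuting} if it makes the chosen Boolean combination false.

Each node $u$ not labelled by a variable has an \emph{equation}: $u=\bot$, $u=\Box u'$ or $u=u'\to u''$. Join each equation to the nodes occurring in it. The resulting bipartite graph is again a tree, because it arises from the circuit by splitting each such $u$ into two adjacent vertices. Root it at a node $r_\varphi$. The words \emph{parent}, \emph{child} and \emph{below} refer to this rooted tree, and not to the subformula order.

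\begin{definition}[The matrix $\M_\Sigma$]
A \emph{record} is a pair $(\tau,e)$ of a refuting map and an equation of the same circuit. Consider triples $(t,b,P)$, where $t,b\in\{0,1\}$ and $P$ is a set of records. Such a triple \emph{fits} $(\tau,u)$ if $t=\tau(u)$ and $(\tau,e)\in P$ for every child equation $e$ of $u$.

The values of $\M_\Sigma$ are the triples that fit no pair $(\tau,r_\varphi)$ with $\tau$ refuting. A value is in $\D$ if $t=1$, and in $\N$ if $b=1$.

We put $z$ in $\tilde\bot$, $\tilde\Box x$ or $x\imp y$ if (K1)--(K3) allow it and the following holds for every record $(\tau,e)$ whose equation has that connective. Assign $z$ to the left-hand node of $e$, and $x,y$ to its arguments. If each child $u$ of $e$ receives a value that fits $(\tau,u)$, then the value received by the parent of $e$ contains the record $(\tau,e)$.
\end{definition}

Intuitively, the value of $\alpha$ says whether $\alpha$ is true, whether it is necessary, and which fragments of a counterexample to an axiom can be built around it. Each axiom contributes its own records and its own conditions.

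\subsection{Soundness and Completeness}

\begin{lemma}[Soundness]\label{lem:sound}
Every valuation in $\M_\Sigma$ designates every substitution instance of every $\varphi\in\Sigma\cup\{\lo k\}$.
\end{lemma}
\begin{proof}
Suppose that $v(\sigma\varphi)\notin\D$. Put $\tau(u)=1$ iff $v(\sigma|u|)\in\D$. By (K1) and (K2), $\tau$ is refuting.

We show, from the leaves to the root, that $v(\sigma|u|)$ fits $(\tau,u)$. The first coordinate is correct by the choice of $\tau$. Let $e$ be a child equation of $u$. The values $v(\sigma|u'|)$ of the nodes $u'$ of $e$ obey the table for its connective, and those of its children fit by induction. Hence $v(\sigma|u|)$ contains $(\tau,e)$. At $u=r_\varphi$ this contradicts the definition of the values.\qed
\end{proof}

\begin{definition}[Characteristic function]
Let $\Delta$ be a $(\lo K\oplus\Sigma)$-MCS. Put $v_\Delta(\alpha)=(t,b,P)$, where $t=1$ iff $\alpha\in\Delta$, and $b=1$ iff $\Box\alpha\in\Delta$. A record $(\tau,e)$ is in $P$ iff some assignment $m$ of formulas to the parent of $e$ and to the nodes below $e$ does all of the following:
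\begin{itemize}
\item it sends the parent of $e$ to $\alpha$;
\item it turns $e$ and all equations below $e$ into syntactic identities;
\item it agrees with $\tau$ on each node $u$ below $e$, meaning that $m(u)\in\Delta$ iff $\tau(u)=1$.
\end{itemize}
\end{definition}

\begin{lemma}[Adequacy]\label{lem:adq}
$v_\Delta$ is a valuation in $\M_\Sigma$ that realizes $\Delta$.
\end{lemma}
\begin{proof}
The subtrees attached to a node $u$ through different child equations share only $u$. Assignments on them can therefore be glued, which gives:
\begin{quote}
$(*)$ $v_\Delta(\alpha)$ fits $(\tau,u)$ iff some assignment $m$ to $u$ and the nodes below it has $m(u)=\alpha$, solves all equations below $u$, and agrees with $\tau$ on its whole domain.
\end{quote}

Suppose that $v_\Delta(\alpha)$ fits $(\tau,r_\varphi)$ with $\tau$ refuting. Then $(*)$ gives a solution $m$ of all equations of $X_\varphi$. Let $\sigma$ send each variable to the formula that $m$ assigns to its unique node. By induction on $|u|$ we have $m(u)=\sigma|u|$. Hence $\sigma\varphi\notin\Delta$, which is impossible. So each $v_\Delta(\alpha)$ is a value.

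Conditions (K1)--(K3) are respected because $\Delta$ is an MCS. Finally, take formulas that solve an equation $e$, and suppose that the value at each child $u$ of $e$ fits $(\tau,u)$. The assignments that $(*)$ provides for these children have disjoint domains, none containing the parent. Their union, together with the formula at the parent, witnesses the record $(\tau,e)$.\qed
\end{proof}

Lemmas~\ref{lem:crit}--\ref{lem:adq} now give our extension of the level semantics of~\cite{LOPC}.

\begin{theorem}[Acyclic axioms]\label{thm:main}
Let $\Sigma$ be a finite set of acyclic formulas such that $L=\lo K\oplus\Sigma$ is consistent. Then there is a Kearns matrix $\M$, computable from circuits for $\Sigma$, such that for all $\Gamma$ and $\alpha$,
\[\Gamma\vdash^L\alpha\quad\text{iff}\quad\Gamma\models^\M\alpha.\]
\end{theorem}

\subsection{From Frames to Truth Values}

A \emph{block partition} of a frame $\langle W,R\rangle$ divides $W$ into blocks of two kinds. The points of an \emph{ordinary} block all have the same set of successors, and this set is a union of blocks. Each point $w$ of a \emph{discrete} block has $R(w)=\{w\}$.

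\begin{theorem}[Block frames]\label{thm:block}
Fix $k$, and let $\mathcal C$ be a non-empty class of frames, each with a block partition into at most $k$ blocks. Assume that no discrete blocks occur, or that all the frames are reflexive. Then the logic of $\mathcal C$ is a Kearns logic.
\end{theorem}

The values record whether a formula is true throughout, false throughout, or mixed on each block. The proof is in Appendix~\ref{app:block}.

\begin{corollary}\label{cor:block}
The tabular logics, the consistent extensions of $\lo{K5}$, and the transitive logics of finite width and finite depth are Kearns logics.
\end{corollary}
\begin{proof}
For tabular logics, use singleton blocks. Every extension of $\lo{K5}$ has the finite model property~\cite{Nag}, and a rooted Euclidean frame splits into at most three ordinary blocks: the root, its other successors, and the rest. In the last case, use the clusters of the finite rooted frames, whose number is bounded.\qed
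\end{proof}

\section{Decision Procedures beyond the Modal Cube}

The \emph{path axiom} $\Diamond^h\Box p\to\Box^jp$ is canonical and defines the condition that $xR^hy$ and $xR^jz$ imply $yRz$~\cite{CZ}. Write $a$ for a step along $R$ and $\bar a$ for a step against it. The condition then says that a path labelled $\bar a^ha^j$ can be replaced by an edge. Up to duality, $\lo{t,b,4,5}$ are the cases $(h,j)=(0,0),(1,0),(0,2),(1,1)$.

Given a finite set $P$ of path axioms, let $G_P$ be the set of words derivable from $a$ by the rules $a\Rightarrow\bar a^ha^j$ and $\bar a\Rightarrow\bar a^ja^h$, for the axioms in $P$. We call $P$ \emph{regular} if $G_P$ is a regular language.

\begin{example}
If every axiom of $P$ has $h=0$, then $G_P\subseteq a^*$. If $\lo b\in P$, then membership in $G_P$ depends only on length. In both cases $P$ is regular, since the lengths of the words of a context-free language form an ultimately periodic set~\cite{Par}.

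For $P=\{\lo5\}$, the rules insert $a$ after any $\bar a$, and $\bar a$ before any $a$. Induction on length gives $G_P=\{a\}\cup\bar a\{a,\bar a\}^*a$. For $P=\{\lo4,\lo5\}$, rewriting the last letter gives $G_P=\{a,\bar a\}^*a$. With or without $\lo d$, these cases cover the cube and infinitely many other logics.
\end{example}

Let $P$ be regular, and let $L$ be $\lo K\oplus P$ or $\lo{KD}\oplus P$. For a language $q$ and a word $u$, put $q\cdot u=\{u':uu'\in q\}$. The set $Q$ of all languages $G_P\cdot u$ is finite.

The \emph{table values} are the pairs $(t,S)$ with $t\in\{0,1\}$ and $S\subseteq Q$, where $t=1$ whenever some member of $S$ contains the empty word. Such a value is in $\D$ if $t=1$, and in $\N$ if $G_P\in S$. The entries contain all the values allowed by (K1)--(K3). Put
\[
(t,S)\rightsquigarrow(t',S')\quad\text{iff}\quad
q\cdot a\in S'\text{ for all }q\in S,\ \text{ and }\ q\cdot\bar a\in S\text{ for all }q\in S'.
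\]

\begin{definition}[Filtered table]
Let $\Lambda$ be a finite set of formulas closed under subformulas. A \emph{row} is a map on $\Lambda$ that obeys these tables. Put $vRw$ if $v(\alpha)\rightsquigarrow w(\alpha)$ for all $\alpha\in\Lambda$. Starting from all rows, repeatedly delete a row $v$ if, for some $\Box\alpha\in\Lambda$, we have $v(\Box\alpha)\notin\D$ but no remaining $w$ satisfies $vRw$ and $w(\alpha)\notin\D$. For $\lo{KD}\oplus P$, also delete rows with no remaining successor. Let $\Pi$ be the set of surviving rows.
\end{definition}

\begin{theorem}[Truth tables]\label{thm:tables}
The sets $v^{-1}(\D)$ with $v\in\Pi$ are exactly the sets $\Delta\cap\Lambda$ with $\Delta$ an $L$-MCS. Hence $\alpha\in\Lambda$ is a theorem of $L$ iff every surviving row designates it. For fixed regular $P$, this decides $L$ in exponential time.
\end{theorem}
\begin{proof}
Let $\Delta$ be a world of the canonical model. Give $\alpha$ the value $(t,S)$, where $t=1$ iff $\alpha\in\Delta$, and $q\in S$ iff $\alpha$ holds at the end of every path from $\Delta$ labelled by a word of $q$. By the frame conditions, the endpoints of paths labelled in $G_P$ are exactly the successors of $\Delta$. So $G_P\in S$ iff $\Box\alpha\in\Delta$, and we obtain a row. Each edge of the canonical model gives an $R$-edge between these rows. Therefore none of them is ever deleted.

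Conversely, for $v,w\in\Pi$, put $vR'w$ if some path in $\langle\Pi,R\rangle$ from $v$ to $w$ is labelled by a word of $G_P$. Then $R\subseteq R'$. By the symmetry of the rules, a backward $R'$-step is an $R$-path whose label is derivable from $\bar a$. So an $R'$-path labelled $\bar a^ha^j$ is an $R$-path whose label is derivable from $\bar a^ha^j$. It follows that $\langle\Pi,R'\rangle$ satisfies the conditions for $P$. It is serial when required.

Make $p\in\Lambda$ true at $v$ iff $v(p)\in\D$. We show by induction that each $\alpha\in\Lambda$ is true exactly at the rows that designate it. Only the case of $\Box\alpha$ needs an argument. If $v(\Box\alpha)\notin\D$, the deletion rule provides a successor that does not designate $\alpha$. If $v(\Box\alpha)\in\D$, then $G_P$ belongs to the second coordinate of $v(\alpha)$. Along a path to $w$ labelled $u\in G_P$, the definition of $\rightsquigarrow$ puts $G_P\cdot u$ in the second coordinate of $w(\alpha)$. This language contains the empty word, so $w(\alpha)\in\D$.

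Finally, there are $2^{O(|\Lambda|)}$ rows, and the deletion takes time polynomial in their number.\qed
\end{proof}

The table values differ from the values of Theorem~\ref{thm:main}. The two semantics agree on designation: surviving rows and level valuations designate exactly the same subsets of $\Lambda$.

\section{Limits of Level Semantics}

Throughout Sections~\ref{sec:lab}--\ref{sec:branch}, $\M$ is a Kearns matrix characterizing $L$. We show that finitely many values cannot tell certain algebras apart, so that $L$ must hold in more algebras than intended.

\subsection{Labellings}\label{sec:lab}

\begin{definition}[Labelling]
Let $U$ be an ultrafilter of a modal algebra $A$. A \emph{labelling} of $U$ assigns a non-empty set $c(a)\subseteq\V$ to each $a\in A$ so that:
\begin{enumerate}
\item[(L0)] $c(a)\subseteq\D$ if $a\in U$, and $c(a)\cap\D=\varnothing$ otherwise;
\item[(L1)] $\tilde\bot$ meets $c(0)$;
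\item[(L2)] $x\imp y$ meets $c(a\to b)$ for all $x\in c(a)$ and $y\in c(b)$;
\item[(L3)] $\tilde\Box x$ meets $c(\Box a)$ for all $x\in c(a)$.
\end{enumerate}
A point of a frame is \emph{labelled} if its principal ultrafilter in the powerset algebra has a labelling.
\end{definition}

Labellings pull back along homomorphisms. In particular, a point is labelled if it is labelled in the subframe it generates.

\begin{lemma}\label{lem:lab}
(1) Every ultrafilter of a countable $L$-algebra has a labelling. (2) If the ultrafilters of $A$ that have labellings intersect in $\{1\}$, then $A$ is an $L$-algebra.
\end{lemma}
\begin{proof}
(1) Take a surjective homomorphism $h:\For\to A$. By Lemma~\ref{lem:crit}, some valuation $v$ realizes the $L$-MCS $h^{-1}(U)$. Put $c(a)=\{v(\alpha):h(\alpha)=a\}$.

(2) Let $h:\For\to A$ be any homomorphism. For each $U$ with a labelling $c$, recursion on formulas gives a valuation $v_U$ with $v_U(\alpha)\in c(h(\alpha))$. All these valuations designate $\alpha$ iff $h(\alpha)=1$. So they form a self-supporting set and are level valuations. Hence $h(\alpha)=1$ for every $\alpha\in L$.\qed
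\end{proof}

\subsection{Infinite Depth}

\begin{lemma}[Limit point]\label{lem:tower}
Every transitive logic of infinite depth has a countable algebra $A$ with an ultrafilter $U$ such that:
\begin{enumerate}
\item[(T1)] $\Diamond a\in U$ for every $a\ne0$;
\item[(T2)] for every $u\in U$ there is $u'\in U$ with $\Diamond^+u'\le u$;
\item[(T3)] for every $a\ne0$ there is $u\in U$ with $a\setminus u\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the Lindenbaum algebra, put $d_0=1$ and
\[d_{n+1}=\Diamond^+p_{n+1}\wedge\Diamond(d_n\setminus\Diamond^+p_{n+1}).\]
Take a strict chain $\Delta_nR\cdots R\Delta_0$ in the canonical frame, and choose $\alpha_i\in\Delta_i$ with $\Diamond^+\alpha_i\notin\Delta_{i-1}$. Substituting $\alpha_i$ for $p_i$ makes $d_n$ true at $\Delta_n$. So $d_n\ne0$. By transitivity,
\[
\Diamond d_n\le d_n,\qquad d_{n+1}\le\Diamond(d_n\setminus d_{n+1})\le\Diamond d_n .
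\]

By Zorn's lemma, there is a $\Diamond$-closed ideal that is maximal among those containing no $d_n$. Pass to the quotient by it. By maximality, each $a\neq0$ now satisfies $d_n\le\Diamond^+a$ for some $n$, and hence $d_{n+1}\le\Diamond a$.

Let $U$ be the proper filter generated by the $d_n$, and let $A=\{a:a\in U\text{ or }\neg a\in U\}$. We have just proved (T1), which also shows that $A$ is a subalgebra. For (T2), take $u'=d_n\le u$. For (T3), suppose that $0\ne a\le d_n$ for all $n$. Then $d_m\le\Diamond a\le\Diamond d_{m+1}\le d_{m+1}$ for some $m$. This gives $d_{m+1}\le\Diamond0=0$, a contradiction.\qed
\end{proof}

Fix such $A$ and $U$. Write $\exists^*u\,\Phi(u)$ if below every element of $U$ there is some $u\in U$ satisfying $\Phi$. Call a set $G\subseteq A$
\[
\text{\emph{0-large} if }0\in G,\qquad
\text{\emph{1-large} if }\exists^*u\,\exists^*w\ u\setminus w\in G,\qquad
\text{\emph{2-large} if }\exists^*u\ u\in G .
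\]
Since $U$ is closed under meets, each of the three notions has the following properties.
\begin{enumerate}
\item[(P1)] A finite union is $i$-large iff one of its members is.
\item[(P2)] If $G$ is $i$-large and $u\in U$, then $\{g\in G:g\le u\}$ is $i$-large, and in particular non-empty.
\end{enumerate}
Given a set with a distinguished point $r$, say that a subset has \emph{rank} $0$ if it is empty, rank $2$ if it contains $r$, and rank $1$ otherwise. The next lemma is proved in Appendix~\ref{app:large}.

\begin{lemma}[Combination]\label{lem:comb}
Let $*$ be union, intersection or difference. Suppose that $\xi$, $\eta$ and $\xi*\eta$ have ranks $i$, $j$ and $l$. If $G$ is $i$-large and $H$ is $j$-large, then $G*H=\{g*h:g\in G,\ h\in H\}$ is $l$-large.
\end{lemma}

For a finite preorder $F$, let $A[F]$ be the modal algebra on $A\times\wp(F)$ with
\[
\Box(a,s)=(\Box a,\Box_Fs)\ \text{ if }a=1,\qquad \Box(a,s)=(\Box a,\varnothing)\ \text{ otherwise}.
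\]
In terms of frames, $F$ has been placed underneath all the points of $A$.

\begin{lemma}[Insertion]\label{lem:ins}
If $A$ is a countable $L$-algebra with an ultrafilter $U$ satisfying (T1)--(T3), then $A[F]$ is an $L$-algebra.
\end{lemma}
\begin{proof}
The ultrafilters of $A$ have labellings, and these pull back along the projection $A[F]\to A$. By Lemma~\ref{lem:lab}, it remains to label $\{(a,s):r\in s\}$ for each $r\in F$.

Let $F_r$ be the set of successors of $r$, and let $c$ be a labelling of $U$. The \emph{deviation} of $(a,s)$ is $F_r\setminus s$ if $a\in U$, and $F_r\cap s$ otherwise. If the deviation has rank $i$, put
\[
c'(a,s)=\big\{x\in\V:\ \{g\in A:x\in c(a\sd g)\}\text{ is $i$-large}\big\},
\]
where $\sd$ is symmetric difference. This set is non-empty by (P1), and it equals $c(a)$ when $i=0$. In particular, (L1) holds. A 2-large set has a member in $U$, and a 0-large or 1-large set has a member outside $U$. This gives (L0).

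\smallskip\noindent\emph{Condition (L2).}
Let $x\in c'(a,s)$ and $y\in c'(b,s')$. Let $\xi,\eta$ be the deviations and $G,H$ the corresponding large sets. Choose $u\in U$ that lies below $a$ or $\neg a$, and below $b$ or $\neg b$. By (P2), we may assume that all members of $G$ and $H$ lie below $u$. Then, for $g\in G$ and $h\in H$,
\begin{equation}\label{eq:star}
(a\sd g)\to(b\sd h)=(a\to b)\sd(g*h),\qquad
g*h=\begin{cases}
h\setminus g& a\in U,\ b\in U,\\
g\vee h& a\in U,\ b\notin U,\\
g\wedge h& a\notin U,\ b\in U,\\
g\setminus h& a\notin U,\ b\notin U.
\end{cases}
\end{equation}
By the same Boolean computation, the deviation of $(a,s)\to(b,s')$ is $\xi*\eta$. Let $l$ be its rank. By (L2) for $c$, the set $G*H$ is covered by the sets $\{g':z\in c((a\to b)\sd g')\}$ with $z\in x\imp y$. By Lemma~\ref{lem:comb} and (P1), one of them is $l$-large, as required.

\smallskip\noindent\emph{Condition (L3), for $a\neq1$.}
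Here $\Box a\notin U$ by (T1), so $c'(\Box(a,s))=c(\Box a)$. Put $b=\neg a$. By (T3), choose $u\in U$ with $b\setminus u\ne0$. By (T1) and (T2), choose $u'\in U$ with $u'\le u$ and $\Diamond u'\le\Diamond(b\setminus u)$. For $g\le u'$ we then have $\Diamond g\le\Diamond(b\setminus g)$. Both $b$ and $b\sd g$ lie between $b\setminus g$ and $(b\setminus g)\vee g$. Hence $\Diamond(b\sd g)=\Diamond b$, that is, $\Box(a\sd g)=\Box a$. By (P2), each $x\in c'(a,s)$ lies in $c(a\sd g)$ for some such $g$. So $\tilde\Box x$ meets $c(\Box a)$.

\smallskip\noindent\emph{Condition (L3), for $a=1$.}
If the deviation is empty, so is that of $\Box(1,s)$, and (L3) for $c$ applies. Otherwise $r\notin\Box_Fs$, so the deviation of $\Box(1,s)$ has rank $2$. Let $x\in c'(1,s)$, with corresponding set $G$, which is 1-large or 2-large. This set has non-zero members below every element of $U$; in the 1-large case this follows from (T3). By (T1) and (T2), the set $\{\Diamond g:g\in G\}$ is 2-large. Since $\Box(1\sd g)=1\sd\Diamond g$, condition (L3) for $c$ and (P1) give an element of $\tilde\Box x$ in $c'(\Box(1,s))$.\qed
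\end{proof}

\begin{theorem}[Transitive logics]\label{thm:width}
A transitive Kearns logic of infinite depth has infinite width, and extends neither $\lo{GL}$ nor $\lo{Grz}$. Consequently, a transitive logic of finite width is a Kearns logic iff it has finite depth.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:tower} and~\ref{lem:ins}, such a logic holds in $A[F]$ for every finite preorder $F$.
\begin{itemize}
\item Let $F$ be a root below an antichain $y_0,\dots,y_n$, and put $p_i=(0,\{y_i\})$. Since $\Diamond(0,s)=(0,\Diamond_Fs)$, this refutes $\lo{bw}_n$.
\item Let $F$ be one point, and put $p=(1,\varnothing)$. Then $\Box p=p\ne1$, which refutes L\"ob's axiom.
\item Let $F$ be a cluster $\{y,y'\}$, and put $p=(1,\{y\})$. Then $\Box(p\to\Box p)=(1,\varnothing)\le p$, so Grzegorczyk's axiom takes the value $p\ne1$.
\end{itemize}
The second claim follows using Corollary~\ref{cor:block}.\qed
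\end{proof}

In particular, $\lo{GL}$, $\lo{Grz}$, $\lo{K4.3}$ and $\lo{S4.3}$ are not Kearns logics.

\begin{remark}
The failure of $\lo{GL}$ does not depend on (K3). Drop that condition, and use an arbitrary set $N\subseteq\D$ in place of $\D\cap\N$ in Definition~\ref{def:lev}. Lemma~\ref{lem:fix} still holds if self-support means that jointly designated formulas take values in $N$. Require $c(1)\subseteq N$ of all labellings. Then Lemma~\ref{lem:lab}(2) still holds, and Lemma~\ref{lem:lab}(1) holds for subalgebras of the Lindenbaum algebra. The variable-free formulas of $\lo{GL}$ form such a subalgebra, namely that of the finite and cofinite subsets of $\langle\omega,>\rangle$~\cite{Boo}. Its cofinite ultrafilter satisfies (T1)--(T3). Since $c'(1,F)=c(1)$, the proof above applies.
\end{remark}

\subsection{Unbounded Branching}\label{sec:branch}

Let $E$ be a finite frame with distinct points $r$ and $t$ such that $rRt$ and $tRt$. For a non-empty frame $Z$, let $E[Z]$ be the disjoint union of $E$ and $Z$, with additional edges from $r$ to all of $Z$, and from each point of $Z$ to all successors of $t$. Let $I_n$ be the frame with $n$ points and the identity relation.

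\begin{lemma}[Twins]\label{lem:twin}
Suppose that $E[I_n]$ is an $L$-frame and $n>2^{|\V|\cdot2^{|E|}}$. If every point of $Z$ has a predecessor in $Z$, then $r$ is labelled in $E[Z]$.
\end{lemma}
\begin{proof}
For $a\subseteq E$ and $\xi\subseteq Z$, put $a^\xi=a\cup(Z\setminus\xi)$ if $t\in a$, and $a^\xi=a\cup\xi$ otherwise. Each subset of $E[Z]$ has exactly one such representation. We use the same notation in $E[I_n]$.

Let $c$ label $r$ in $E[I_n]$. By counting, there are $y\ne y'$ in $I_n$ with $c(a^{\{y\}})=c(a^{\{y'\}})$ for all $a\subseteq E$. Put $c'(a^\varnothing)=c(a^\varnothing)$, and $c'(a^\xi)=c(a^{\{y\}})$ for $\xi\ne\varnothing$. Conditions (L0) and (L1) are clear.

In both frames, $a^\xi\to b^\eta=(a\to b)^{\xi*\eta}$, where $*$ is as in~\eqref{eq:star} with ``$a\in U$'' read as ``$t\in a$''. For (L2), it suffices to find $g,h\in\{\varnothing,\{y\},\{y'\}\}$ such that $g*h$ also lies in this set, and $g$, $h$, $g*h$ are empty exactly when $\xi$, $\eta$, $\xi*\eta$ are, respectively. This is immediate if $\xi$ or $\eta$ is empty. Otherwise, take distinct singletons for an empty intersection or a non-empty difference, and equal singletons in the other cases.

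For (L3), put $a'=\Box_Ea$ if $\xi=\varnothing$, and $a'=(\Box_Ea)\setminus\{r\}$ otherwise. Using $rRt$, $tRt$ and $r\neq t$, we obtain in both frames
\[
\Box(a^\xi)=(a')^{\Diamond\xi}\ \text{ if }t\in\Box_Ea,\qquad
\Box(a^\xi)=(a')^{\varnothing}\ \text{ otherwise},
\]
where $\Diamond\xi$ is computed in $Z$ or in $I_n$. In $Z$, the set $\Diamond\xi$ is empty iff $\xi$ is. In $I_n$, we have $\Diamond\{y\}=\{y\}$. So (L3) transfers from $c$ to $c'$.\qed
\end{proof}

\begin{theorem}[Extensions of $\lo{Grz}$]\label{thm:grz}
A logic $L\supseteq\lo{Grz}$ is a Kearns logic iff it is the logic of a class of finite rooted posets with a common bound on the number of non-maximal points.
\end{theorem}
\begin{proof}
Suppose that $b$ is such a bound. Make each non-maximal point an ordinary block. Group the maximal points into discrete blocks according to the non-maximal points below them. There are at most $b+2^b$ blocks, so Theorem~\ref{thm:block} applies.

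Conversely, let $L$ be a Kearns logic. By Theorem~\ref{thm:width} it has finite depth, so it is the logic of its finite rooted frames. Let $d$ be their greatest depth, where maximal points have depth $1$. The depth function is a p-morphism onto a chain. So all chains with at most $d$ points are $L$-frames.

Suppose that the number of non-maximal points is unbounded. Since depth is bounded, the number of non-maximal immediate successors of a point is unbounded too. Fix $n>2^{|\V|\cdot2^d}$. Then some finite $L$-frame has a root $r$ with $n$ immediate successors of one and the same depth $k$, where $2\le k<d$.

The remaining points form an upset, of some depth $j$ with $k-1\le j<d$. Collapse this upset by depth to a chain $t_j<\dots<t_1$. This is a p-morphism onto $E[I_n]$, where $E$ is the chain $r<t_j<\dots<t_1$ and $t=t_{k-1}$.

Now let $Z$ be a reflexive chain with $d-k+1$ points. By Lemma~\ref{lem:twin}, $r$ is labelled in $E[Z]$. Every other point of $E[Z]$ generates a chain with at most $d$ points, and so is labelled too. By Lemma~\ref{lem:lab}, $E[Z]$ is an $L$-frame. It has depth $d+1$, a contradiction.\qed
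\end{proof}

A single cycle in a one-variable Sahlqvist axiom is already enough to defeat Theorem~\ref{thm:main}.

\begin{corollary}
$\lo K\oplus\Box(\Box p\to p)$ is not a Kearns logic.
\end{corollary}
\begin{proof}
Suppose that it is. Let $E$ consist of an irreflexive $r$ that sees a reflexive $t$. The axiom says that every point with a predecessor is reflexive, so every $E[I_n]$ validates it. Let $Z=\langle\mathbb Q,<\rangle$. By Lemma~\ref{lem:twin}, $r$ is labelled in $E[Z]$. So is each rational, because it generates a copy of $E[Z]$ with itself as root. The point $t$ generates a frame for the logic and is labelled too. By Lemma~\ref{lem:lab}, $E[Z]$ validates the axiom. But the rationals are irreflexive successors of $r$.\qed
\end{proof}

\subsection{The Role of the Biconditional}

The impossibility proofs also work when $\neg$, $\wedge$ and $\vee$ are primitive. Negation leaves deviations unchanged, and the other two combine them by operations from~\eqref{eq:star}. A primitive $\leftrightarrow$ would combine them by symmetric difference, which Lemma~\ref{lem:comb} does not cover. This gap cannot be closed.

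For the language with $\leftrightarrow$, we require of a Kearns matrix that the new connective be classical with respect to $\D$. Lemmas~\ref{lem:fix} and~\ref{lem:crit} then hold unchanged.

\begin{theorem}\label{thm:iff}
In the language $\{\bot,\to,\leftrightarrow,\Box\}$, the logic $\lo{GL}$ is characterized by a five-valued Kearns matrix.
\end{theorem}
\begin{proof}
Let $\V=\{\mathbf T,\mathbf t,\mathbf n,\mathbf f_0,\mathbf f_1\}$, $\D=\{\mathbf T,\mathbf t\}$ and $\N=\{\mathbf T,\mathbf n\}$. Put $\tilde\bot=\V\setminus\D$. Let $x\imp y$ contain all the values allowed by (K2), except that those in $\N$ are omitted when $x\in\N$ and $y\notin\N$. Put
\[
\tilde\Box x=\begin{cases}\{\mathbf T\}&x\in\N,\\ \V\setminus(\D\cup\{x\})&x\notin\N,\end{cases}
\qquad
x\mathbin{\tilde\leftrightarrow}y=\begin{cases}\D&x=y,\\ \{\mathbf t\}&x\ne y,\text{ and }x\in\D\text{ iff }y\in\D,\\ \V\setminus\D&\text{otherwise.}\end{cases}
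\]

\noindent\emph{Soundness.} All valuations designate the instances of $\lo k$ and $\lo4$, so all theorems of $\lo{K4}$ are valid. Suppose that $\alpha\leftrightarrow\Box\alpha$ is valid. Each level valuation $v$ gives it the value $\mathbf T$, so $v(\alpha)=v(\Box\alpha)$. Since $x\in\tilde\Box x$ only for $x=\mathbf T$, the formula $\alpha$ is valid.

We derive L\"ob's axiom from this rule by a standard argument (cf.~\cite{Boo}). Let $\lambda$ be $\Box(\Box\beta\to\beta)\to\Box\beta$. In $\lo{K4}$, the formulas $\Box\lambda$ and $\Box(\Box\beta\to\beta)$ together yield $\Box\Box\beta$, and then $\Box\beta$. So $\lo{K4}$ proves $\Box\lambda\to\lambda$, and hence $\Box\lambda\leftrightarrow\Box\Box\lambda$. Therefore $\Box\lambda$ is valid, and so is $\lambda$.

\smallskip\noindent\emph{Completeness.} Let $\Delta$ be a $\lo{GL}$-MCS. Put $\alpha\sim\beta$ if both $\alpha\leftrightarrow\beta$ and $\Box(\alpha\leftrightarrow\beta)$ lie in $\Delta$. This is an equivalence relation, and by $\lo 4$ it is preserved by $\Box$.

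On the classes $[\alpha]$ with $\alpha,\Box\alpha\notin\Delta$, consider the partial function $[\alpha]\mapsto[\Box\alpha]$. It has no cycles. Indeed, if $\alpha\sim\Box^k\alpha$ with $k\ge1$, then $\Box(\Box\alpha\to\alpha)\in\Delta$ by $\lo4$, and so $\Box\alpha\in\Delta$. Its graph is therefore a forest, which we colour properly with $\mathbf f_0$ and $\mathbf f_1$.

Give the formulas in these classes the colour of their class. Give any other $\alpha$ the value $\mathbf T$, $\mathbf t$ or $\mathbf n$, according as $\Delta$ contains both $\alpha$ and $\Box\alpha$, only $\alpha$, or only $\Box\alpha$. If $\alpha\leftrightarrow\beta$ receives $\mathbf T$, then $\alpha\sim\beta$, so $\alpha$ and $\beta$ receive the same value. The table for $\to$ is respected by $\lo k$, and the table for $\Box$ by $\lo4$ and the colouring. This valuation realizes $\Delta$, and Lemma~\ref{lem:crit} applies.\qed
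\end{proof}

\section{Concluding Remarks}

Kearns' method reaches far beyond the modal cube, but it does not reach all finitely axiomatized logics. Its boundary does not follow the Sahlqvist class: it includes McKinsey's axiom and excludes $\Box(\Box p\to p)$. Acyclicity of the axioms is sufficient in general, and we have exact criteria for transitive logics of finite width and for extensions of $\lo{Grz}$.

Several questions remain. We do not have a characterization of all Kearns logics. Our matrices are not economical, and on the cube those of~\cite{LOPC} are much smaller. Our truth tables cover only regular sets of path axioms, with or without $\lo d$, and we make no decidability claim for arbitrary acyclic axioms. Finally, it would be interesting to know which other logics acquire a level semantics when the biconditional is primitive.

\begin{thebibliography}{99}
\bibitem{AL} Avron, A., Lev, I.: Non-deterministic multiple-valued structures. J. Log. Comput. 15(3) (2005)
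\bibitem{BLZ} Baaz, M., Lahav, O., Zamansky, A.: Finite-valued semantics for canonical labelled calculi. J. Autom. Reason. 51(4) (2013)
\bibitem{Boo} Boolos, G.: The Logic of Provability. Cambridge University Press (1993)
\bibitem{CM1} Caleiro, C., Marcelino, S.: On axioms and rexpansions. arXiv:2102.05419 (2021)
\bibitem{CZ} Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)
\bibitem{CFP} Coniglio, M.E., Fari\~nas del Cerro, L., Peron, N.M.: Finite non-deterministic semantics for some modal systems. J. Appl. Non-Class. Log. 25(1) (2015)
\bibitem{CPS1} Coniglio, M.E., Paw{\l}owski, P., Skurt, D.: Modal logics -- RNmatrices vs. Nmatrices. arXiv:2501.00492 (2025)
\bibitem{CPS2} Coniglio, M.E., Paw{\l}owski, P., Skurt, D.: RNmatrices for modal logics. Rev. Symb. Log. (2025)
\bibitem{DN} Demri, S., de Nivelle, H.: Deciding regular grammar logics with converse through first-order logic. J. Log. Lang. Inf. 14(3) (2005)
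\bibitem{Dug} Dugundji, J.: Note on a property of matrices for Lewis and Langford's calculi of propositions. J. Symb. Log. 5(4) (1940)
\bibitem{Gra} Gr\"atz, L.: Truth tables for modal logics T and S4, by using three-valued non-deterministic level semantics. J. Log. Comput. 32(1) (2022)
\bibitem{Ivl} Ivlev, Y.V.: A semantics for modal calculi. Bull. Sect. Log. 17 (1988)
\bibitem{Kea} Kearns, J.T.: Modal semantics without possible worlds. J. Symb. Log. 46(1) (1981)
\bibitem{LZ} Lahav, O., Zohar, Y.: Effective semantics for the modal logics K and KT via non-deterministic matrices. In: IJCAR (2022)
\bibitem{LOP} Leme, R., Olarte, C., Pimentel, E.: Efficient decision procedures for RNmatrix semantics. arXiv:2605.01845 (2026)
\bibitem{LOPC} Leme, R., Olarte, C., Pimentel, E., Coniglio, M.E.: The modal cube revisited: semantics without worlds. arXiv:2505.12824 (2025)
\bibitem{Nag} Nagle, M.C.: The decidability of normal K5 logics. J. Symb. Log. 46(2) (1981)
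\bibitem{NT} Ne\v{s}et\v{r}il, J., Tardif, C.: Duality theorems for finite structures. J. Comb. Theory B 80(1) (2000)
\bibitem{OS} Omori, H., Skurt, D.: More modal semantics without possible worlds. IfCoLog J. Log. Appl. 3(5) (2016)
\bibitem{Par} Parikh, R.: On context-free languages. J. ACM 13(4) (1966)
\bibitem{Pra} Pratt, V.R.: Models of program logics. In: FOCS (1979)
\end{thebibliography}

\appendix
\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}

Let $L$ be the logic of $\mathcal C$.

\paragraph{Reduction to one frame.}
The \emph{shape} of a partitioned frame consists of its set of blocks, their kinds, and the successor relation between them. Up to isomorphism, only finitely many shapes occur in $\mathcal C$. Blockwise surjections between frames of the same shape are p-morphisms. Identifying the points of a block that agree on the variables of a formula therefore turns any countermodel into a finite one of the same shape, with no larger blocks.

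Consequently, all infinite blocks may be taken countable. Moreover, for each shape, the vectors of block sizes in $\{1,2,\dots,\omega\}$ that yield $L$-frames form a set closed downwards and under suprema of chains. By Zorn's and Dickson's lemmas, all these vectors lie below finitely many maximal ones. The disjoint union of the corresponding frames is a single countable frame $\mathfrak F$ with finitely many blocks, whose logic is $L$. It is reflexive if it has discrete blocks.

Split each finite block into singletons, and split one point off each infinite block. Regard singletons as ordinary blocks, and let $W_0$ be the set of their points. Every point can be moved into $W_0$ by an automorphism. So every non-theorem of $L$ is refuted at a point of $W_0$. For $w\in W_0$, the generated subframe $\mathfrak F_w$ is a union of blocks.

\paragraph{The matrix.}
Given $w\in W_0$ and a model on $\mathfrak F_w$, assign to $\alpha$ the value $(w,f)$. Here $f(Z)$ is $1$, $0$ or $\frac12$, according as $\alpha$ is true throughout, false throughout, or mixed on the block $Z$ of $\mathfrak F_w$. Let $\V$ be the finite set of values that arise. Put $(w,f)\in\D$ if $f(\{w\})=1$, and $(w,f)\in\N$ if $f(Z)=1$ for all blocks $Z\subseteq R(w)$.

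Let the tables contain exactly the combinations of values that arise within a single such model. This is a partial Kearns matrix, and each model gives a valuation. Each finite subset of an $L$-MCS is thus designated by some valuation. By compactness, every $L$-MCS is realized. By Lemmas~\ref{lem:crit} and~\ref{lem:total}, it remains to show that every level valuation $v$ designates $L$.

\paragraph{From a level valuation to a model.}
The table for $\to$ forces the first coordinate of $v$ to be constant. Write $v(\alpha)=(w,f_\alpha)$ and $\Theta_Z=\{\alpha:f_\alpha(Z)=1\}$. Since every table entry comes from a model, the following hold.
\begin{enumerate}
\item $\Theta_Z$ omits $\bot$ and is closed under modus ponens. Also, $f_\alpha(Z)=0$ iff $\neg\alpha\in\Theta_Z$. If $Z$ is a singleton, then $f_\alpha(Z)\ne\frac12$.
\item If $Z$ is ordinary, then $f_{\Box\alpha}(Z)=1$ when $\alpha\in\Theta_{Z'}$ for all blocks $Z'\subseteq R(Z)$, and $f_{\Box\alpha}(Z)=0$ otherwise.
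\item If $Z$ is discrete, then $f_{\Box\alpha}(Z)=f_\alpha(Z)$.
\end{enumerate}
If $\alpha$ is valid, then so is every $\Box^j\alpha$. Applying (2) along a shortest path from $w$ to $Z$, we get $\alpha\in\Theta_Z$. So each $\Theta_Z$ is a consistent classical theory that contains all valid formulas. It is maximal if $Z$ is a singleton.

Suppose that $Z$ is discrete, so that $\mathfrak F$ is reflexive. The tables then make all instances of $\lo k$ and $\lo t$ valid, and hence all theorems of $\lo{KT}$. In particular, $\Box\alpha\to\alpha$ and $\Diamond(\alpha\to\Box\alpha)$ belong to $\Theta_Z$. By (1) and (3), $\Diamond\beta\in\Theta_Z$ iff $\beta\in\Theta_Z$. So $\alpha\to\Box\alpha$ belongs to $\Theta_Z$ as well.

Assign to the points $z\in Z$ maximal classical extensions $\Theta_z$ of $\Theta_Z$ whose intersection is $\Theta_Z$. For infinite $Z$, this is possible because $\For$ is countable. Make $p$ true at $z$ iff $p\in\Theta_z$.

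For $z$ in an ordinary block, (1) and (2) show that $\Box\alpha\in\Theta_z$ iff $\alpha\in\Theta_{z'}$ for all successors $z'$ of $z$. For $z$ in a discrete block, the same holds by the preceding argument. By induction, $\Theta_z$ is the set of formulas true at $z$. Thus $v$ realizes the theory of $w$ in a model on $\mathfrak F_w$, and this theory contains $L$.\qed

\subsection{Proof of Lemma~\ref{lem:comb}}\label{app:large}

If $i=0$ or $j=0$, then $\xi*\eta$ is $\varnothing$, $\xi$ or $\eta$, and $G*H$ correspondingly includes $\{0\}$, $G$ or $H$. So let $i,j\ge1$. Discarding irrelevant elements, we may assume that $G\subseteq U$ if $i=2$, and $G\cap U=\varnothing$ if $i=1$. We assume the same of $H$ and $j$. We establish three claims.

\smallskip\noindent
(a) \emph{If $i\ge j$, the $g\in G$ lying above some $h\in H$ form an $i$-large set.}
If $i=2$, every $g\in G$ qualifies, by (P2) for $H$. Let $i=j=1$, and let $u\in U$ satisfy $\exists^*w\ u\setminus w\in G$. Choose $h\in H$ below $u$. Then $\neg h\in U$, and $h\le u\setminus w$ for all $w\le\neg h$. So $\exists^*w$ the element $u\setminus w$ qualifies.

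\smallskip\noindent
(b) \emph{If $i\le j$, the $g\in G$ lying below some $h\in H$ form an $i$-large set.}
If $j=2$, fix $h\in H\subseteq U$ and apply (P2) to $G$. Let $i=j=1$, and fix $u\in U$ with $\exists^*w\ u\setminus w\in H$. For each $g\in G$ below $u$ we have $\neg g\in U$. So there is $w\le\neg g$ with $g\le u\setminus w\in H$. Now apply (P2).

\smallskip\noindent
(c) \emph{If $i=1$ or $j=1$, the $g\in G$ disjoint from some $h\in H$ form an $i$-large set.}
If $i=1$, every $g\in G$ qualifies, by (P2) for $H$ and $\neg g$. If $j=1$, fix $h\in H$ and apply (P2) to $G$ and $\neg h$.

\smallskip
For union, we may assume $i\ge j$. Then $l=i$, and (a) applies.

For intersection, we may assume $i\le j$. Either $l=i$ and (b) applies, or $l=0$ and $i=1$, in which case (c) gives $0\in G*H$.

For difference, suppose first that $l=0$. Then $\xi\subseteq\eta$, so $i\le j$, and (b) gives $0\in G*H$. If $l\ne0$ and $i=j=2$, then $l=1$, and $G*H$ is 1-large by definition. In the remaining cases $l=i$, and (c) applies.\qed

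\end{document}
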